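\documentclass[11pt]{article}
\usepackage{amsmath,amsthm,amssymb}
\usepackage[margin=2.2cm]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assn}{Assumption A}
\DeclareMathOperator{\ord}{ord}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Log}{Log}
\newcommand{\R}{\mathbb R}
\newcommand{\inp}{\stackrel{p}{\rightarrow}}
\newcommand{\ind}{\stackrel{d}{\rightarrow}}

\begin{document}

\title{Change Point Estimation in Short Panels\\ when Individual Effects Jump at Unknown Dates}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
This paper determines when slopes and their change points can be recovered from a short panel in which each individual effect jumps up to $k$ times. The dates and sizes of the jumps are unobserved, differ across individuals, and depend arbitrarily on the regressors. No linear transformation removes such effects. We show that determinants do, if the errors are exchangeable between jumps, and we give a necessary and sufficient identification condition for any distribution of the regressors. With continuous regressors, a constant slope is identified if and only if $T\geq 2k+2$. If regimes also last more than $2k$ periods, the number of change points and all regime slopes are identified, and the dates are identified up to a total error of $2k$ periods, which is sharp. For regimes of at least $5k+2$ periods we obtain a $\sqrt N$-consistent estimator, while the minimax rate is $N^{-1/(4k+2)}$. Under arbitrary stationary serial dependence, identification with fixed $T$ is still possible, but the number of periods required is of exact order $4^k$.
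\end{abstract}

\section{Introduction}

The unobserved characteristics that panel data are meant to control for tend to be persistent without being permanent. A firm's productivity shifts when it replaces its manager, and a worker's earning capacity shifts after an illness. Such events happen to different individuals at different dates, are seldom recorded, and usually move the regressors as well. Fixed effects and first-difference estimators are then inconsistent (Kruiniger 2008; Millimet and Bellemare 2023). Their bias also varies over time, so a researcher may find a change point where the slopes are stable.

The literature on panel change points deals with individual effects by keeping them constant (Qian and Su 2016; Kaddoura 2026), by letting them break at a common date (Bai 2010), or through a factor structure (Li, Qian and Su 2016). Other models of time-varying effects use factors in short panels (Ahn, Lee and Schmidt 2013), latent groups (Bonhomme and Manresa 2015; Okui and Wang 2021), or known groups and time intervals (Hahn et al 2026). Kruiniger (2008) is closest to our model. He keeps $T$ fixed, lets the number, timing and size of the jumps differ across individuals and be correlated with changes in the regressors, and considers factor and moving average specifications for the jumps. We bound the number of jumps and leave their distribution unspecified.

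Our starting point is Boldea, Drepper and Gan (2020). They allow for general time variation in the effects, and show that pooled least squares locates the changes in the sum of the slope and its omitted variable bias. To separate the two, they assume that the effects change only at the common dates found in the first step. When individuals jump at their own dates, the bias typically changes in every period, and no stable sub-sample is left to demean. This leaves open whether a short panel can reveal the slopes and the changes \textit{in the slopes themselves}.

Our main contribution is an exact answer to this question. Suppose each individual has at most $k$ jumps, with errors exchangeable in between. We derive a necessary and sufficient condition for telling two slope paths apart. It covers discrete and continuous regressors, needs no moments, and reduces to the within rank condition for $k=0$. With continuous regressors and a constant slope, it says that \textit{each effect must stay unchanged in a strict majority of the transitions between periods}. Which transitions these are can be unknown, individual-specific and endogenous. The same threshold applies to a panel without any noise, although with noise and fixed $T$ no individual's jumps can be located consistently.

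A second contribution is an estimator of the number of change points, their dates and the slopes. It comes with a confidence set that is valid for every $N$ and shrinks at the minimax rate, which we determine. A third contribution is to quantify the cost of serial dependence. If the errors are only stationary, the slopes are still identified for fixed $T$, but the number of periods needed rises from $2k+2$ to between $4^k/2$ and $5\cdot4^k+1$.

Several ingredients have precedents. Exchangeability and stationarity are used with time-constant effects by Manski (1987), Honor\'e (1992), Chernozhukov et al (2013) and Khan and Tamer (2026). Removing effects by nonlinear moment functions is the idea of functional differencing (Bonhomme 2012). The noiseless count of $2k$ is familiar from sparse recovery (Cand\`es and Tao 2005) and from the majority rule for invalid instruments (Kang et al 2016), where the invalid set is the same for all individuals. Sun, Liu and Tchetgen Tchetgen (2023) use products of instruments to guard against some of them being invalid. Our criterion integrates a continuum of moments as in Bierens (1982) and Carrasco and Florens (2000), and is inverted as in Stock and Wright (2000). The exponent $1/(4k+2)$ also appears for mixtures with $k+1$ components (Heinrich and Kahn 2018), and our lower bounds use the same principle of matching moments. To our knowledge, the four theorems below are new.

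Section 2 studies identification, and Section 3 estimation and inference. Section 4 allows for stationary serial dependence, and Section 5 concludes. The Appendix contains the proofs.

\textbf{Notation:} Transition $t\in\mathcal T=\{1,\ldots,T-1\}$ links periods $t$ and $t+1$, and $\sigma_t$ swaps these two coordinates of a vector in $\R^T$. For $A\subset\mathcal T$, $W_A$ is the permutation group generated by $\{\sigma_t:t\in A\}$. The \textbf{blocks} of $A$ are the maximal intervals of periods linked by transitions in $A$, including single periods. For a function $f$ on $\R^T$, let
$$D_Af(\xi)=\sum_{w\in W_A}\sgn(w)f(w\xi),\qquad \ord f=\max\{|A|:D_Af\not\equiv0\},$$
with $\ord 0=-\infty$. The unit vectors are $e_t$, and $\mathbf 1_t=e_1+\cdots+e_t$. First differences are denoted by $\Delta$, the imaginary unit by $\iota$, and generic constants by $C$. Throughout, $T$ is fixed.

\section{Change Point Identification}

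Consider the model with $m^0\geq0$ change points $T_1^0<\cdots<T_{m^0}^0$:
\begin{equation}\label{model}
y_{it}=x_{it}'\beta_j^0+u_{it},\qquad u_{it}=c_{it}+\epsilon_{it},\qquad T_{j-1}^0<t\leq T_j^0,\quad j=1,\ldots,m^0+1,
\end{equation}
where $T_0^0=0$, $T_{m^0+1}^0=T$ and $x_{it}\in\R^p$. Let $X_i\in\R^{Tp}$ stack the regressors of individual $i$. The pairs $(y_i,X_i)$, $i=1,\ldots,N$, are i.i.d. A \textit{slope path} is a sequence $b=(b_1,\ldots,b_T)$, and its \textit{regimes} are the maximal intervals on which it is constant. The true path is $b^0$. The residuals at $b$ are
$$u_{it}(b)=y_{it}-x_{it}'b_t=u_{it}+d_{it},\qquad d_{it}=x_{it}'(b_t^0-b_t).$$
We reserve the term \textit{change point} for the slopes and \textit{jump} for the individual effects.

\begin{assn}\label{a1}
There is an unobserved set $S_i\subset\mathcal T$ with $|S_i|\leq k$ such that, conditional on $(X_i,S_i)$, the vectors $\sigma_tu_i$ and $u_i$ have the same distribution for all $t\in\mathcal T\setminus S_i$.
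\end{assn}

A\ref{a1} holds if $c_{it}$ jumps at most $k$ times and the $\epsilon_{it}$ are i.i.d.\ over $t$ given $(X_i,c_i)$, with a distribution that may depend on $(X_i,c_i)$. It also lets a jump change the variance or the shape of the error distribution. The dependence of the jumps on $X_i$ is unrestricted.

Paths with one jump span $\R^T$, so the only linear map that removes them all is zero. There are nonlinear moment conditions, however. For $k=1$,
$$E\big[\sgn\{(u_{i2}-u_{i1})(u_{i3}-u_{i2})(u_{i3}-u_{i1})\}\mid X_i\big]=0,$$
because at least one of $\sigma_1,\sigma_2$ preserves the distribution given $(X_i,S_i)$, and both reverse the sign. The general version uses the conditional characteristic function $\phi_b(\xi)=E[e^{\iota\xi'u_i(b)}\mid X_i]$.

\begin{lemma}\label{lem1}
(i) If $A\subset G\subset\mathcal T$, $D_Af\equiv0$ and $g$ is invariant under $W_A$, then $D_G(gf)\equiv0$. (ii) Under A\ref{a1}, $\ord\phi_{b^0}\leq k$ almost surely (a.s.).
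\end{lemma}

The difficulty is to find out whether these moment conditions have false solutions. Given the distribution of $X_i$, call two paths \textit{confounded} if some distribution of the data satisfies A\ref{a1} with each of them as the true path. A feature of the path is \textit{identified} if confounded paths always share it. For $d\in\R^T$, define
$$\rho(d)=T-\big(\text{least number of intervals partitioning }\{1,\ldots,T\}\text{ such that no value of }d\text{ repeats within an interval}\big).$$

\begin{theorem}\label{theo1}
For any distribution of the regressors and any two paths $b^0$ and $b$:\\
(i) If A\ref{a1} holds at $b^0$, then $\ord\phi_b\geq\rho(d_i)-k$ a.s.\\
(ii) The paths $b^0$ and $b$ are confounded if and only if $\rho(d_i)\leq2k$ a.s.
\end{theorem}

Part (i) says that a false path violates the moment conditions whenever $\rho(d_i)>2k$ with positive probability. Part (ii) says that no other implication of the model gives a better guarantee. For $k=0$, the requirement is that $d_{it}$ varies over time for some individuals, as for the fixed effects estimator. For one binary regressor with a constant slope, $\rho(d_i)$ is the largest number of disjoint pairs of adjacent periods in which the regressor switches. For continuous regressors, the condition only involves counting periods.

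\begin{assn}\label{a2}
$X_i$ has a density on $\R^{Tp}$.
\end{assn}

\begin{corollary}\label{cor1}
Let A\ref{a2} hold.\\
(i) Two paths are confounded if and only if $T\leq2k+1$ or they differ in at most $2k$ periods. In particular, a constant slope is identified if and only if $T\geq2k+2$.\\
(ii) Let $T\geq2k+2$, and let all regimes of $b^0$ and $b$ last at least $2k+1$ periods. Then the two paths are confounded if and only if they have the same number of change points, the same regime slopes in the same order, and dates satisfying $\sum_j|T_j-T_j^0|\leq2k$.
\end{corollary}

By part (i), a regime of $2k$ periods can go unnoticed, so the regime length in part (ii) cannot be reduced. The proof also shows that the ``only if'' statements about confounding survive the addition of unrestricted time effects.

For a constant slope, the bound on the jumps is needed on one window only. If each effect stays at a new level for at least three periods, then any four consecutive periods contain at most one jump. Hence \textit{four periods identify the slope, however many jumps occur in the whole sample}. Spells of two periods are not enough for any $T$, because every $d_i$ is the difference of a path that jumps at odd transitions and one that jumps at even transitions.

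\section{Estimators and Their Asymptotic Properties}

For $0\leq r\leq k$, let $g_{ir}(b)$ collect, over all $A\subset\mathcal T$ with $|A|=r+1$, the functions
$$(\omega,\xi)\mapsto|W_A|^{-1/2}e^{\iota\omega'X_i}\sum_{w\in W_A}\sgn(w)e^{\iota(w\xi)'u_i(b)}.$$
We view $g_{ir}(b)$ as an element of a real Hilbert space, whose squared norm sums the squared moduli over $A$ and integrates them against the standard normal distribution of $(\omega,\xi)$. Let $Q_r(b)=\|Eg_{ir}(b)\|^2$ and $\hat Q_r(b)=\|N^{-1}\sum_ig_{ir}(b)\|^2$. Evaluating the Gaussian integrals gives
\begin{equation}\label{crit}
\hat Q_r(b)=\frac1{N^2}\sum_{i,l=1}^Ne^{-\|X_i-X_l\|^2/2}\sum_{|A|=r+1}\ \prod_{\text{blocks }I\text{ of }A}\det\Big[e^{-\{u_{is}(b)-u_{lt}(b)\}^2/2}\Big]_{s,t\in I}.
\end{equation}

Let $\mathcal B$ be the set of paths with values in a compact set $\Theta\subset\R^p$ and with regimes of at least $h$ periods. Let $\mathcal B_m$ contain those with at most $m$ change points. Since $k$ is only an upper bound, we select both $r\leq k$ and $m<T$ by minimizing
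$$IC(r,m)=\min_{b\in\mathcal B_m}\hat Q_r(b)+(r+m)\ell_N,\qquad\ell_N\rightarrow0,\quad N\ell_N\rightarrow\infty.$$
The minimizer is $(\hat r,\hat m)$, and the corresponding path $\hat b$ has change points $\hat T_j$ and stacked regime slopes $\hat\beta$.

\begin{assn}\label{a3}
(i) $T\geq2k+2$ and $h\geq2k+1$; (ii) $b^0\in\mathcal B$, with each $\beta_j^0$ interior to $\Theta$; (iii) $E\|X_i\|^2<\infty$.
\end{assn}

By Corollary \ref{cor1}, exact dating needs a further condition. It is enough that some of the individuals who jump most often do so away from the change points.

\begin{assn}\label{a4}
For some $k^0\leq k$, $|S_i|\leq k^0$ a.s., and there is a set $A$ of $k^0$ transitions such that $P(D_A\phi_{b^0}\not\equiv0)>0$ and $|s-T_j^0|>2k$ for all $s\in A$ and $j=1,\ldots,m^0$.
\end{assn}

A\ref{a4} holds with $k^0=0$ if the effects are in fact constant. If $A$ has no adjacent elements, the condition on $D_A\phi_{b^0}$ follows from $E\prod_{s\in A}(u_{i,s+1}-u_{is})\neq0$.

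Let $r^*$ be the smallest $r$ for which $Q_r$ has a zero in $\mathcal B$. Let $\Gamma$ be the derivative of $Eg_{ir^*}(b)$ with respect to the regime slopes at $b^0$, with adjoint $\Gamma^*$. Put $\Omega=\Gamma^*\Gamma$ and $\Sigma=\mathrm{Var}\{\Gamma^*g_{ir^*}(b^0)\}$.

\begin{theorem}\label{theo2}
Let A\ref{a1}--A\ref{a3} hold. As $N\rightarrow\infty$:\\
(i) $P(\hat m=m^0,\ \sum_j|\hat T_j-T_j^0|\leq2k)\rightarrow1$ and $\hat\beta\inp\beta^0$.\\
(ii) If $h\geq5k+2$, then $\hat\beta-\beta^0=O_p(N^{-1/2})$ and $\Omega$ is positive definite.\\
(iii) If $m^0=0$ or A\ref{a4} holds, then $P(\hat T_j=T_j^0\text{ for all }j)\rightarrow1$. If in addition $h\geq5k+2$, then $\sqrt N(\hat\beta-\beta^0)\ind\mathcal N(0,\Omega^{-1}\Sigma\Omega^{-1})$.
\end{theorem}

The limits are the true slopes, free of omitted variable bias. The full rank of $\Omega$ is a conclusion of the theorem, and neither the effects nor the errors need to have moments.

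Theorem \ref{theo2} concerns a fixed data generating process (DGP). For inference that is uniform over DGPs, we dispense with model selection. Let $\tilde b$ minimize $\hat Q_k$ over $\mathcal B$, and for $\alpha\in(0,1)$ let
$$\mathcal C_N=\Big\{b\in\mathcal B:\hat Q_k(b)\leq\tbinom{T-1}{k+1}\big/(\alpha N)\Big\}.$$
Fix $C_0>0$ and a distribution of $X_i$ that has bounded support and satisfies A\ref{a2}. Let $\mathcal M$ be the class of DGPs with these regressors that satisfy A\ref{a1}, A\ref{a3} and $E\|u_i\|\leq C_0$. Let $\mathrm{err}(b)$ be the largest value of $\|b_t-b_t^0\|$ over windows of $4k+2$ consecutive periods on which both paths are constant, and zero if there is no such window. If $h\geq8k+3$, every regime of either path contains such a window. For constant slopes and $T\geq4k+2$, $\mathrm{err}(b)$ is the usual estimation error.

\begin{theorem}\label{theo3}
(i) Under A\ref{a1} and A\ref{a3}, $P(b^0\in\mathcal C_N)\geq1-\alpha$ for every $N$.\\
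(ii) $\sup_{\mathcal M}E\sup_{b\in\mathcal C_N\cup\{\tilde b\}}\mathrm{err}(b)\leq CN^{-1/(4k+2)}$.\\
(iii) There is $c_0>0$ with the following property. Any two paths $b^0,b^1$ that satisfy A\ref{a3}(ii) and $\max_t\|b_t^0-b_t^1\|\leq c_0N^{-1/(4k+2)}$ are the true paths of two DGPs in $\mathcal M$ whose samples are within total variation distance $1/2$.
\end{theorem}

Thus $N^{-1/(4k+2)}$ is the minimax rate for the slopes, and knowing the change points would not improve it. Part (iii) also shows that no test can reliably detect a slope change of smaller order. The normal approximation in Theorem \ref{theo2} is therefore not uniform when $k\geq1$, and neither is that of any other $\sqrt N$-consistent estimator.

\section{Serially Dependent Errors}

Exchangeability excludes autoregressive errors. We now replace it by a condition that leaves the form of the serial dependence unknown. A distribution, or a signed measure, is \textit{stationary} if integrating out its first coordinate gives the same result as integrating out its last.

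\begin{assn}\label{a5}
(i) $c_{it}$ jumps at most $k$ times; (ii) conditional on $(X_i,c_i)$, $\Delta\epsilon_i$ is stationary; (iii) conditional on $X_i$, $\Delta c_i$ and $\Delta\epsilon_i$ have finite moments of order $2k+1$.
\end{assn}

A\ref{a5} covers stationary errors, unit roots and individual linear trends, with dynamics that may depend on $(X_i,c_i)$. Confounding under A\ref{a5} is defined as before.

\begin{theorem}\label{theo4}
Let $k\geq1$.\\
(i) If A\ref{a2} holds, two paths that differ in each of $5\cdot4^k+1$ consecutive periods are not confounded under A\ref{a5}.\\
(ii) If $T\leq\sum_{j=0}^k\binom{2k}j$, and in particular if $T\leq4^k/2$, then any two paths are confounded under A\ref{a5}, for any distribution of the regressors. This remains true if the errors are required to be stationary in levels, with all conditional moments finite.
\end{theorem}

The shortest panel that identifies a constant slope therefore has length of exact order $4^k$, against $2k+2$ under exchangeability. The cost comes from serial correlation, and heteroskedasticity over time does not cause it. Indeed, suppose A\ref{a5}(ii) is replaced by the condition that $\epsilon_{it}$ is a martingale difference given $(X_i,c_i)$, with $2k+1$ moments. Then Step 2 in the proof of part (i) applies with $F(v)=v_1v_3\cdots v_{4k+1}$, so $4k+2$ periods suffice.

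\section{Conclusion}

Individual effects that jump at unknown and endogenous dates do not prevent a short panel from revealing its slopes and the number of changes in them. We found the exact condition under exchangeable errors, the exact order of the required panel length under stationary errors, and the pointwise and minimax rates in the first case.

The results require strictly exogenous regressors and a bound on the jumps that holds for every individual. The lengths $5k+2$ and $4k+2$ in Section 3 are sufficient, and we do not claim that they are minimal. We have not studied the accuracy of the estimators in simulations.

\section*{Bibliography}
Ahn, S. C., Lee, Y. H. and Schmidt, P. (2013). Panel data models with multiple time-varying individual effects. \textit{Journal of Econometrics} 174, 1-14.\\
Bai, J. (2010). Common breaks in means and variances for panel data. \textit{Journal of Econometrics} 157, 78-92.\\
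Bierens, H. J. (1982). Consistent model specification tests. \textit{Journal of Econometrics} 20, 105-134.\\
Boldea, O., Drepper, B. and Gan, Z. (2020). Change point estimation in panel data with time-varying individual effects. \textit{Journal of Applied Econometrics} 35, 712-727; arXiv:1808.03109.\\
Bonhomme, S. (2012). Functional differencing. \textit{Econometrica} 80, 1337-1385.\\
Bonhomme, S. and Manresa, E. (2015). Grouped patterns of heterogeneity in panel data. \textit{Econometrica} 83, 1147-1184.\\
Cand\`es, E. and Tao, T. (2005). Decoding by linear programming. \textit{IEEE Transactions on Information Theory} 51, 4203-4215.\\
Carrasco, M. and Florens, J.-P. (2000). Generalization of GMM to a continuum of moment conditions. \textit{Econometric Theory} 16, 797-834.\\
Chernozhukov, V., Fern\'andez-Val, I., Hahn, J. and Newey, W. (2013). Average and quantile effects in nonseparable panel models. \textit{Econometrica} 81, 535-580.\\
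Gottlieb, D. H. (1966). A certain class of incidence matrices. \textit{Proceedings of the American Mathematical Society} 17, 1233-1237.\\
Hahn, J., Liao, Z., Menzel, K., Vuong, Q. and Zhou, W. (2026). Estimation and inference in panel models with grouped heterogeneity. arXiv:2612.22043.\\
Heinrich, P. and Kahn, J. (2018). Strong identifiability and optimal minimax rates for finite mixture estimation. \textit{Annals of Statistics} 46, 2844-2870.\\
Honor\'e, B. E. (1992). Trimmed LAD and least squares estimation of truncated and censored regression models with fixed effects. \textit{Econometrica} 60, 533-565.\\
Kaddoura, Y. (2026). Estimating kinks in panel data models. arXiv:2608.07162.\\
Kang, H., Zhang, A., Cai, T. T. and Small, D. S. (2016). Instrumental variables estimation with some invalid instruments and its application to Mendelian randomization. \textit{Journal of the American Statistical Association} 111, 132-144.\\
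Khan, S. and Tamer, E. (2026). Stationary errors and quantile regression in short panels. arXiv:2608.08750.\\
Kruiniger, H. (2008). Not so fixed effects: correlated structural breaks in panel data. \textit{Working paper}, Queen Mary, University of London.\\
Li, D., Qian, J. and Su, L. (2016). Panel data models with interactive fixed effects and multiple structural breaks. \textit{Journal of the American Statistical Association} 111, 1804-1819.\\
Manski, C. F. (1987). Semiparametric analysis of random effects linear models from binary panel data. \textit{Econometrica} 55, 357-362.\\
Millimet, D. L. and Bellemare, M. F. (2023). Fixed effects and causal inference. \textit{IZA Discussion Paper} 16202.\\
Okui, R. and Wang, W. (2021). Heterogeneous structural breaks in panel data models. \textit{Journal of Econometrics} 220, 447-473.\\
Qian, J. and Su, L. (2016). Shrinkage estimation of common breaks in panel data models via adaptive group fused Lasso. \textit{Journal of Econometrics} 191, 86-109.\\
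Stock, J. H. and Wright, J. H. (2000). GMM with weak identification. \textit{Econometrica} 68, 1055-1096.\\
Sun, B., Liu, Z. and Tchetgen Tchetgen, E. J. (2023). Semiparametric efficient G-estimation with invalid instrumental variables. \textit{Biometrika} 110, 953-971.

\section*{Appendix}

When we condition on $X_i$, we drop the index $i$ and write $\phi=\phi_{b^0}$ and $\psi=\phi_b=e^{\iota d'\xi}\phi$. We set $d_{T+1}=0$, so that $d=\sum_{t=1}^T(d_t-d_{t+1})\mathbf 1_t$.

Two standard facts are used repeatedly. First, the logistic density $f_1$ with scale $\varsigma$ satisfies $|\log f_1(v+a)-\log f_1(v)|\leq|a|/\varsigma$, and each of its derivatives is bounded by a multiple of $f_1$. We write $f(u)=\prod_tf_1(u_t)$. Second, the Pad\'e approximation of the exponential gives real polynomials $R_0,R_1$ of degree $k$ with
\begin{equation}\label{pade}
R_0(0)=R_1(0)=1,\qquad R_0(z)e^z-R_1(z)=O(z^{2k+1}).
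\end{equation}

\begin{proof}[Proof of Lemma \ref{lem1}]
\textbf{Part (i).} Split $W_G$ into cosets $W_Aw$. The coset of $w$ contributes $\sgn(w)g(w\xi)(D_Af)(w\xi)=0$.

\textbf{Part (ii).} We have $\phi=\sum_{|S|\leq k}\phi^S$, where $\phi^S(\xi)=E[e^{\iota\xi'u_i}1\{S_i=S\}\mid X_i]$. If $|G|>k$, there is $t\in G\setminus S$, and $D_{\{t\}}\phi^S\equiv0$ by A\ref{a1}. Part (i) with $g=1$ gives $D_G\phi^S\equiv0$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo1}]
\textbf{Part (i).} Let $r=\ord\psi$, and suppose that $\rho(d)\geq k+r+1$. By the definition of $\rho$, there is $G\subset\mathcal T$ with $|G|=\rho(d)$ such that no value of $d$ repeats within a block of $G$. In Step 1 we show that a certain determinant vanishes identically, and in Step 2 that it does not.

\textbf{Step 1.} Call a real function $g$ on $W_G$ \textit{simple} if, for some $S$ with $|S|\leq k$, $g(\sigma_tw)=g(w)$ for all $w$ and all $t\in G\setminus S$. Since $|G\setminus S|>r$, we have $D_{G\setminus S}\psi\equiv0$. Summing over cosets of $W_{G\setminus S}$, as in Lemma \ref{lem1}, gives
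\begin{equation}\label{orth}
\sum_{w\in W_G}\sgn(w)\,g(w)\,e^{\iota d'w\xi}\phi(w\xi)=0.
\end{equation}
By linearity, \eqref{orth} holds for all $g$ in the span $V$ of the simple functions. Let $g_1,\ldots,g_q$ be a basis of $V$. The real and imaginary parts of $w\mapsto\phi^S(w\xi)$ are simple, so $\phi(w\xi)=\sum_l\gamma_l(\xi)g_l(w)$ for some $\gamma(\xi)\in\mathbb C^q$. Hence
$$K(\xi)\gamma(\xi)=0,\qquad K_{jl}(\xi)=\sum_{w\in W_G}\sgn(w)e^{\iota d'w\xi}g_j(w)g_l(w).$$
For real $\xi$ near zero, $\phi(\xi)\neq0$, so $\gamma(\xi)\neq0$ and $\det K(\xi)=0$. Since $\det K$ is entire, it vanishes on $\mathbb C^T$. This holds for any basis of $V$.

\textbf{Step 2.} The vectors $w^{-1}d$, $w\in W_G$, are distinct. Choose $\zeta\in\R^T$ such that the numbers $\lambda(w)=d'w\zeta$ are distinct. By Gaussian elimination, there are a basis of $V$ and distinct $w_1,\ldots,w_q$ such that $g_j(w_j)=1$, and $g_j(w)=0$ whenever $\lambda(w)>\lambda(w_j)$. Only terms with $\lambda(w)\leq\min\{\lambda(w_j),\lambda(w_l)\}$ then enter $K_{jl}$. As $s\rightarrow+\infty$,
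$$e^{-s\lambda(w_j)/2}\,K_{jl}(-\iota s\zeta)\,e^{-s\lambda(w_l)/2}\rightarrow\sgn(w_j)1\{j=l\}.$$
So $K(-\iota s\zeta)$ is nonsingular for large $s$, contradicting Step 1.

\textbf{Part (ii).} If the paths are confounded, then $\ord\psi\leq k$ by Lemma \ref{lem1}, and part (i) gives $\rho(d)\leq2k$. Conversely, let $\rho(d)\leq2k$.

\textbf{Step 1.} Put $s_1=1$. Let $s_{j+1}$ be the first $t>s_j$ such that $d_t=d_{a_j}$ for some $a_j\in[s_j,t)$, and stop at $s_J$ when there is none. Starting a new interval at each $s_j$ gives $J$ intervals without repeated values. Therefore
\begin{equation}\label{greedy}
T-J\leq\rho(d).
\end{equation}
For each $j<J$, overwrite the entries of $d$ strictly between $a_j$ and $s_{j+1}$ by $d_{a_j}$. The $J-1$ stretches $[a_j,s_{j+1}]$ share no transition. On each of them the new vector has no jump, and the number of overwritten entries is one less than the number of transitions. Thus $d$ is a constant vector plus at most $(T-1)-(J-1)\leq2k$ pieces, each a multiple of some $\mathbf 1_t$ or some $e_t$. Write $d=v^1-v^0$, where $v^0$ and $v^1$ are each a constant vector plus at most $k$ pieces.

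\textbf{Step 2.} Let $\eta$ have density $f$ and put $u=v^0+\eta$, so that $u(b)=v^1+\eta$. We show that $v+\eta$ satisfies A\ref{a1} for $v\in\{v^0,v^1\}$. The vector $v$ agrees with a path $c$ outside a set $H$ of periods, where $c$ has at most $k-|H|$ jumps. The density of $v+\eta$ is
$$\prod_{t=1}^Tf_1(u_t-c_t)\prod_{t\in H}\{1+\chi_t(u_t)\},\qquad\chi_t(a)=\frac{f_1(a-v_t)}{f_1(a-c_t)}-1.$$
With $\varsigma=C(1+\|d\|)$ and $C$ large, $\sup|\chi_t|\leq1/(2T)$. Now
$$1+\chi_t(u_t)=\Big\{\tfrac12+\sum_{s\leq t}\chi_t(u_s)\Big\}+\Big\{\tfrac12-\sum_{s<t}\chi_t(u_s)\Big\}.$$
Each bracket is nonnegative and invariant under all adjacent swaps except at most one. Expanding the product expresses the density as a sum of nonnegative functions, each invariant under all adjacent swaps outside a set of size at most $k$. Letting $S_i$ be the set attached to the mixture component gives A\ref{a1}. The construction is measurable in $X_i$, because $v^0$ and $v^1$ are linear in $d$ given its pattern of ties.
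\end{proof}

\begin{proof}[Proof of Corollary \ref{cor1}]
\textbf{Part (i).} Let $H=\{t:b_t\neq b_t^0\}$. In \eqref{greedy}, each of $d_{s_2},\ldots,d_{s_J}$ repeats an earlier value, so $\rho(d)+1$ is at least the number of distinct values of $d$. By A\ref{a2}, this number is a.s.\ at least $\min(|H|+1,T)$, even if a nonrandom vector of time effects is added to $d$. On the other hand, the $T-|H|$ zeros of $d$ must lie in different intervals. Hence $\rho(d)=\min(|H|,T-1)$ a.s., and Theorem \ref{theo1}(ii) applies.

\textbf{Part (ii).} The stated conditions imply $|H|\leq2k$. Conversely, let $|H|\leq2k$ and delete the periods in $H$. The two paths become identical, and every regime of either path keeps at least one period. So they have the same sequence of regime slopes, and each period outside $H$ has the same regime index under both. The intervals $(\min(T_j,T_j^0),\max(T_j,T_j^0)]$ therefore lie in $H$. They are disjoint, since each regime has a period outside $H$ that separates them. This gives $\sum_j|T_j-T_j^0|\leq2k$.
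\end{proof}

The next lemma delivers the rank condition in Theorem \ref{theo2}.

\begin{lemma}\label{lem2}
Let $\psi$ be any continuous function with $\ord\psi=r\geq0$. If $d_t\neq d_{t+1}$ for all transitions within a window of $5r+2$ periods, then $\ord\{(d'\xi)\psi(\xi)\}>r$.
\end{lemma}

\begin{proof}
Choose $A$ with $|A|=r$ and $D_A\psi\not\equiv0$. Removing the periods linked by $A$ leaves at least $3r+2$ periods of the window, in at most $r+1$ intervals. These contain at least $(2r+1)/2$, and hence $r+1$, disjoint pairs of adjacent periods. Let $M$ be the set of transitions of $r+1$ such pairs, and let $G=A\cup M$.

Write $d'\xi=\sum_{t=1}^T\lambda_t$, where $\lambda_t=(d_t-d_{t+1})\mathbf 1_t'\xi$ is invariant under $\sigma_s$ for $s\neq t$. For $B\subset G$, put $\lambda_B=\prod_{t\in B}\lambda_t$ and $a_B=D_G(\lambda_B\psi)$. Suppose the lemma is false. If $|B|=r$, then $|G\setminus B|=r+1$, and two applications of Lemma \ref{lem1}(i) with the set $G\setminus B$ give
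$$0=D_G\{\lambda_B(d'\xi)\psi\}=\sum_{t=1}^TD_G(\lambda_B\lambda_t\psi)=\sum_{t\in G\setminus B}a_{B\cup\{t\}}.$$
This system involves an inclusion matrix of the kind studied by Gottlieb (1966), and we solve it directly. Let $\tau_j$ be the sum of $a_{B'}$ over $B'\subset G$ with $|B'|=r+1$ and $|B'\cap A|=j$. Adding the equations with $|B\cap A|=j$ gives $(r+1-j)\tau_j+(j+1)\tau_{j+1}=0$ for $j=0,\ldots,r$. Since $\tau_{r+1}=0$, we get $a_M=\tau_0=0$.

The swaps $\sigma_t$, $t\in M$, commute with each other and with $W_A$. Each leaves $D_A\psi$ invariant, because $D_{A\cup\{t\}}\psi\equiv0$. Therefore
$$a_M=D_A\psi(\xi)\prod_{t\in M}(d_t-d_{t+1})(\xi_t-\xi_{t+1}).$$
As $D_A\psi$ is nonzero on an open set, $a_M\not\equiv0$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo2}]
\textbf{Part (i).} The components of $Eg_{ir}(b)$ are multiples of $E[e^{\iota\omega'X_i}D_A\phi_b(\xi)]$. By continuity and the uniqueness of Fourier transforms, $Q_r(b)=0$ if and only if $\ord\phi_b\leq r$ a.s. Thus $r^*\leq k$, and a zero of $Q_r$ is a zero of every later $Q_{r'}$. By Theorem \ref{theo1} and Corollary \ref{cor1}, every zero of $Q_r$ in $\mathcal B$, for $r\leq k$, has exactly $m^0$ change points, regime slopes $\beta^0$, and $\sum_j|T_j-T_j^0|\leq2k$. In particular, the zero set $Z$ of $Q_{r^*}$ is finite. Since $\mathcal B_m$ is compact, $\min_{\mathcal B_m}Q_r=0$ exactly when $r\geq r^*$ and $m\geq m^0$.

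The map $b\mapsto g_{ir}(b)$ is bounded, and its derivatives of order $j$ have norm at most $C_j\|X_i\|^j$. So $\hat Q_r\inp Q_r$ uniformly on $\mathcal B$, and $\hat Q_r(b)=O_p(N^{-1})$ at each zero of $Q_r$. Consequently, $IC(r,m)=(r+m)\ell_N+O_p(N^{-1})$ if $r\geq r^*$ and $m\geq m^0$, while otherwise it has a positive limit. With probability tending to one, $(\hat r,\hat m)=(r^*,m^0)$. By uniform convergence, the distance from $\hat b$ to $Z$ tends to zero in probability. A path in $\mathcal B_{m^0}$ close enough to an element of $Z$ has the same change points, which proves part (i).

\textbf{Part (ii).} Fix $b^*\in Z$, and let $\Gamma_{b^*}$ be the derivative of $Eg_{ir^*}$ with respect to the regime slopes at $b^*$. By the minimality of $r^*$, $\ord\phi_{b^*}=r^*$ with positive probability. Suppose $\Gamma_{b^*}\delta=0$ for some $\delta\neq0$, and now let $d_t=x_{it}'\delta_j$ in regime $j$ of $b^*$. Fourier uniqueness gives $\ord\{(d'\xi)\phi_{b^*}\}\leq r^*$ a.s. But in a regime with $\delta_j\neq0$, adjacent values of $d$ differ a.s., and this regime has at least $5r^*+2$ periods. This contradicts Lemma \ref{lem2}. So $\Gamma_{b^*}$ is injective.

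If $b^0\in Z$, this shows that $\Omega$ is positive definite. If $b^0\notin Z$, then $\Gamma\delta=0$ with $\delta\neq0$ would give $\ord\{(d'\xi)\phi\}\leq r^*$ a.s., while $r^*<\ord\phi\leq k$ with positive probability. Lemma \ref{lem2} excludes this as well.

Let $\bar g(\beta)$ be the sample mean of $g_{ir^*}$ at the change points of $b^*$. On the event that $\hat b$ has these change points, part (i) and the derivative bounds give
\begin{equation}\label{taylor}
\bar g(\hat\beta)=\bar g(\beta^0)+\{\Gamma_{b^*}+o_p(1)\}(\hat\beta-\beta^0).
\end{equation}
Since $\|\bar g(\hat\beta)\|\leq\|\bar g(\beta^0)\|=O_p(N^{-1/2})$ and $Z$ is finite, the rate follows.

\textbf{Part (iii).} We show that $Z=\{b^0\}$, which is immediate if $m^0=0$ or $k=0$. Otherwise, let $b\in Z$ have $T_j\neq T_j^0$, and put $t=T_j^0$. The paths differ at $t$ or at $t+1$, so $d_t\neq d_{t+1}$ a.s. Also, $d$ vanishes outside the intervals $[T_l^0-2k+1,T_l^0+2k]$, $l=1,\ldots,m^0$. For the set $A$ in A\ref{a4}, $e^{\iota d'\xi}$ is therefore invariant under $W_A$, and $\sigma_t$ commutes with $W_A$. Since $\ord\phi\leq k^0$, $D_A\phi$ is invariant under $\sigma_t$. Hence
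$$D_{A\cup\{t\}}\phi_b(\xi)=(e^{\iota d'\xi}-e^{\iota d'\sigma_t\xi})D_A\phi(\xi).$$
With positive probability this is not identically zero, contradicting $\ord\phi_b\leq r^*\leq k^0$. So the dates are consistent. Substituting \eqref{taylor} into the first-order condition gives
$$\sqrt N(\hat\beta-\beta^0)=-\Omega^{-1}N^{-1/2}\sum_i\Gamma^*g_{ir^*}(b^0)+o_p(1).$$
The summands are i.i.d., bounded and centered, so the central limit theorem applies.
\end{proof}

\begin{proof}[Proof of Theorem \ref{theo3}]
\textbf{Part (i).} Since $Eg_{ik}(b^0)=0$, we have $E\hat Q_k(b^0)=E\|g_{ik}(b^0)\|^2/N$. For $i=l$, the matrices in \eqref{crit} are correlation matrices, so their determinants lie in $[0,1]$. Hence $E\hat Q_k(b^0)\leq\binom{T-1}{k+1}/N$, and Markov's inequality applies.

\textbf{Part (ii).} Let $n=2k+1$. In Steps 1 and 2 we prove that, uniformly over $\mathcal M$ and $b\in\mathcal B$,
\begin{equation}\label{modulus}
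\mathrm{err}(b)^n\leq CQ_k(b)^{1/2}.
\end{equation}

\textbf{Step 1.} Take a window of $2n$ periods on which $b_t^0-b_t=\delta\neq0$. Divide it into $n$ adjacent pairs, whose transitions form the set $M$. Let $\sigma_t$ act on functions by swapping arguments, and put $\theta_t=\exp\{\iota(d_t-d_{t+1})(\xi_t-\xi_{t+1})\}$. For any function $g$,
$$(1-\theta_t\sigma_t)(e^{\iota d'\xi}g)=e^{\iota d'\xi}(1-\sigma_t)g,\qquad\text{and}\qquad1-\theta_t=(1-\theta_t\sigma_t)-\theta_t(1-\sigma_t).$$
Operators belonging to different $t\in M$ commute. Expand $\prod_{t\in M}(1-\theta_t)\psi$ by the second identity. Terms with at least $k+1$ factors $1-\theta_t\sigma_t$ vanish, by the first identity and Lemma \ref{lem1}(ii). All other terms have at least $k+1$ factors $1-\sigma_t$. Thus $\prod_{t\in M}(1-\theta_t)\psi$ is a sum of a bounded number of terms
$$\pm\Big(\prod_{t\in B}\theta_t\Big)(D_A\psi)(w\xi),\qquad A,B\subset M,\quad|A|=k+1,\quad w\in W_M.$$
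Here $\prod_{t\in B}\theta_t=e^{\iota\omega_B(\xi)'X_i}$, where $\omega_B$ is linear in $\xi$ with bounded coefficients. The map $(\omega,\xi)\mapsto(\omega+\omega_B(\xi),w\xi)$ preserves Lebesgue measure, and the normal density is bounded below on bounded sets. Therefore, for every ball $\mathcal O$,
\begin{equation}\label{ball}
\int_{\mathcal O}|\Lambda|^2\,d\omega\,d\xi\leq C_{\mathcal O}Q_k(b),\qquad\Lambda(\omega,\xi)=E\Big[e^{\iota\omega'X_i+\iota\xi'u_i(b)}\prod_{t\in M}(1-\theta_t)\Big].
\end{equation}

\textbf{Step 2.} If \eqref{modulus} fails, then $Q_k(b)/\|\delta\|^{2n}\rightarrow0$ along a sequence of DGPs and paths. By compactness and tightness, we may assume that the window is fixed, $\|\delta\|\rightarrow\tau$, $\delta/\|\delta\|\rightarrow v$, and $(X_i,u_i(b))$ converges in distribution to some $(X_i,U)$. Define the continuous function $\kappa(\tau,a)=(1-e^{\iota\tau a})/\tau$, with $\kappa(0,a)=-\iota a$. Since $X_i$ is bounded, $\Lambda/\|\delta\|^n$ converges pointwise to
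$$E\Big[e^{\iota\omega'X_i+\iota\xi'U}\prod_{t\in M}\kappa\big(\tau,(\xi_t-\xi_{t+1})(x_{it}-x_{i,t+1})'v\big)\Big].$$
This limit is continuous, and so it is identically zero by \eqref{ball} and Fatou's lemma. Set $\xi=s\sum_{t\in M}e_t$, divide by $s^n$ and let $s\rightarrow0$. Then $E[e^{\iota\omega'X_i}\prod_{t\in M}(x_{it}-x_{i,t+1})'v]=0$ for all $\omega$. The product must vanish a.s., contradicting A\ref{a2}.

\textbf{Step 3.} Let $\Xi_N=\sup_{b\in\mathcal B}\|N^{-1}\sum_ig_{ik}(b)-Eg_{ik}(b)\|$. By Sobolev's inequality on a cube containing $\mathcal B$, $\Xi_N^2$ is at most a constant times the sum of the integrated squared norms of finitely many derivatives of this centered mean. Each has expectation at most $C/N$, because $X_i$ is bounded. So $E\Xi_N\leq CN^{-1/2}$ uniformly. We have $Q_k(\tilde b)^{1/2}\leq2\Xi_N$, and $Q_k(b)^{1/2}\leq\Xi_N+CN^{-1/2}$ on $\mathcal C_N$. The result follows from \eqref{modulus} and Jensen's inequality.

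\textbf{Part (iii).} Fix $\varsigma$ so that $\int\|u\|f(u)du\leq C_0/2$. Let $d_t=x_{it}'(b_t^0-b_t^1)$ and
$$L=-d'\nabla=-\sum_{t=1}^T(d_t-d_{t+1})\mathbf 1_t'\nabla.$$
For $j=0,1$, let DGP $j$ have path $b^j$ and conditional error density $R_j(L)f$, which integrates to one. The operator $\mathbf 1_t'\nabla$ commutes with $\sigma_s$ for $s\neq t$. Hence, for $\|d\|\leq1$, $R_j(L)f=f+\sum_{|S|\leq k}f^S$, where $f^S$ is invariant under $\sigma_s$ for $s\notin S$ and $|f^S|\leq C\|d\|f$. Dividing $f$ equally among the sets $S$ makes every component nonnegative when $c_0$ is small. Then also $f/2\leq R_j(L)f\leq2f$, so both DGPs belong to $\mathcal M$.

The conditional densities of $u_i(b^1)$ under the two DGPs are $(R_0(L)f)(u-d)$ and $(R_1(L)f)(u)$. By \eqref{pade}, the function
$$s\mapsto(R_0(sL)f)(u-sd)-(R_1(sL)f)(u)$$
and its first $2k$ derivatives vanish at $s=0$. Its next derivative is bounded on $[0,1]$ by $C\|d\|^{2k+1}f(u)$. By Taylor's theorem, the $\chi^2$ divergence for one individual is at most $CE\|d_i\|^{4k+2}\leq Cc_0^{4k+2}/N$. For the sample it is at most $\exp(Cc_0^{4k+2})-1$. For small $c_0$ this is below one, so the total variation distance is at most $1/2$.
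\end{proof}

\begin{proof}[Proof of Theorem \ref{theo4}]
To an array $(a_t)$ indexed by $t\in\{1,\ldots,q\}^n$, associate the polynomial $\sum_ta_tz_1^{t_1-1}\cdots z_n^{t_n-1}$. For nonempty $J\subset\{1,\ldots,n\}$, a \textit{$J$-line} consists of all indices in the cube obtained from a given one by adding the same integer to its coordinates in $J$. Along such a line, the monomials are successive multiples by $z_J=\prod_{j\in J}z_j$. Therefore
\begin{equation}\label{lines}
\text{the array sums to zero on every $J$-line}\iff z_J-1\text{ divides its polynomial}.
\end{equation}

\textbf{Part (i).} Let $n=2k+1$ and $q=5\cdot4^k$, and keep only the $q+1$ periods in the statement.

\textbf{Step 1.} We construct a nonzero homogeneous polynomial $F$ of degree $n$ on $\R^q$, with no repeated variable in any monomial, such that
\begin{equation}\label{harm}
EF(v+\eta)=F(v)\quad\text{for all $v$ and all stationary $\eta$ with $n$ moments.}
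\end{equation}
The polynomial $\Pi=\prod_{J\neq\emptyset}(z_J-1)$ is symmetric and has degree $2^{n-1}=4^k$ in each variable. Its symmetric multiples with degree below $q$ in each variable form a space of dimension $\binom{q-4^k+n-1}n$. Requiring $a_t=0$ whenever $t$ has a repeated coordinate imposes $\binom{q+n-1}n-\binom qn$ linear restrictions. After division by $\binom{q+n-1}n$, these two numbers become
$$\prod_{j=0}^{n-1}\frac{q-4^k+j}{q+j}\geq(4/5)^n\qquad\text{and}\qquad1-\prod_{j=0}^{n-1}\frac{q-j}{q+j}\leq\frac{n(n-1)}{5\cdot2^{n-1}}.$$
The first is larger, because $2.5\cdot1.6^n>n(n-1)$. This inequality is checked directly for $n\leq5$, and then follows from $(n+1)/(n-1)\leq1.5$. So a nonzero symmetric array meets all the requirements. Put $F(v)=\sum_ta_tv_{t_1}\cdots v_{t_n}$. Then
$$EF(v+\eta)=\sum_{J}\sum_ta_t\prod_{j\notin J}v_{t_j}\,E\prod_{j\in J}\eta_{t_j}.$$
For $J\neq\emptyset$, the factor multiplying $a_t$ is constant on $J$-lines by stationarity. These terms vanish by \eqref{lines}, which proves \eqref{harm}.

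\textbf{Step 2.} Suppose the paths are confounded, and condition on $X_i$. The polynomial $\Psi(s)=EF(\Delta u+s\Delta d)$ has degree at most $2k+1$, and its coefficient on $s^{2k+1}$ is $F(\Delta d)$. By \eqref{harm}, $\Psi(s)=EF(\Delta c+s\Delta d)$. Each monomial of $F$ involves at least $k+1$ coordinates at which $\Delta c$ is zero, so $s^{k+1}$ divides $\Psi$. The same argument applied to $u(b)=u+d$ shows that $(s-1)^{k+1}$ divides $\Psi$. Hence $\Psi\equiv0$ and $F(\Delta d)=0$ a.s. This is impossible, since $\Delta d$ has a density by A\ref{a2}.

\textbf{Part (ii).} If $k=1$, then $T\leq3$ and $d$ is a difference of two paths with at most one jump each, so i.i.d.\ normal errors will do. Let $k\geq2$ and fix $d$.

We work in the commutative algebra of finitely supported signed measures on $\R^T$, with convolution written as a product. Let $[v]$ be the point mass at $v$, so that $1=[0]$, and let $\mathcal I$ be the ideal of measures with total mass zero. Put $\langle t,a\rangle=[ae_t]-1$. Since $[v]=\prod_t(1+\langle t,v_t\rangle)$, the power $\mathcal I^n$ is spanned by products of at least $n$ such factors. Let $\mathcal J$ be the set of paths with at most $k$ jumps. Let $\mathcal L$ be the span of the measures $[c]\mu$, where $c\in\mathcal J$ and $\mu\in\mathcal I$ is stationary.

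\textbf{Step 1.} We show that $\mathcal I^{2k+1}\subset\mathcal L$. Suppose $l<n$ and $T\leq\sum_{j=0}^l\binom{n-1}j$. The right side counts the sets $J$ with $1\in J$ and $|J^c|\leq l$. The polynomials $z_J-1$ are irreducible and pairwise coprime, so no nonzero polynomial of degree below $T$ in $z_1$ is divisible by all of them. By \eqref{lines}, the indicators of the $J$-lines with $|J^c|\leq l$ span all arrays on $\{1,\ldots,T\}^n$. Every product of $n$ factors $\langle\cdot,a_j\rangle$ is therefore a linear combination of sums along such lines, that is, of measures
\begin{equation}\label{linesum}
\mu\prod_{j\notin J}\langle t_j,a_j\rangle,\qquad\mu=\sum_s\prod_{j\in J}\langle t_j+s,a_j\rangle,\qquad|J^c|\leq l,
\end{equation}
where $s$ runs over all shifts that keep the positions in $\{1,\ldots,T\}$. The measure $\mu\in\mathcal I$ is stationary. Indeed, integrating out the last coordinate removes the term with the largest $s$, integrating out the first removes the term with the smallest $s$, and the remaining terms match.

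For $n\geq\max(T,2)$, take $l=1$. The vector $ae_t$ has at most $2\leq k$ jumps, so \eqref{linesum} lies in $\mathcal L$. Thus $\mathcal I^{\max(T,2)}\subset\mathcal L$. For $2k+1\leq n<T$, take $l=k$, which the bound on $T$ allows. Modulo $\mathcal I^2$,
$$\langle t,a\rangle\equiv[a\mathbf 1_{t-1}]\langle t,a\rangle=[a\mathbf 1_t]-[a\mathbf 1_{t-1}],$$
and the right side is supported on paths with at most one jump. Replacing the factors with $j\notin J$ in \eqref{linesum} in this way shows that $\mathcal I^n\subset\mathcal L+\mathcal I^{n+1}$. Downward induction on $n$ completes the step.

\textbf{Step 2.} For a measure $\nu$ of mass one, let $\Log\nu=\sum_{j=1}^{2k}(-1)^{j-1}(\nu-1)^j/j$. Modulo $\mathcal I^{2k+1}$, the elements of $\mathcal I$ are nilpotent, so logarithms and exponentials obey their usual rules. For a positive integer $\Upsilon$, put
$$L=\Upsilon^{-1}\sum_{t=1}^T\Log[\Upsilon(d_t-d_{t+1})\mathbf 1_t].$$
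Then $L\in\mathcal I$ is supported on paths with at most one jump, has total variation at most $C/\Upsilon$, and satisfies $e^L\equiv[d]$ modulo $\mathcal I^{2k+1}$. By \eqref{pade} and Step 1,
\begin{equation}\label{signed}
R_0(L)[d]=R_1(L)+\sum_c[c]\mu_c,
\end{equation}
where the sum is over finitely many $c\in\mathcal J$ and each $\mu_c\in\mathcal I$ is stationary. Moreover, $R_j(L)=1+\nu_j$, with $\nu_j\in\mathcal I$ supported on $\mathcal J$. Choose $\Upsilon$ so that the total variations of $\nu_0$ and $\nu_1$ add up to less than $1/(3T)$.

\textbf{Step 3.} It remains to turn \eqref{signed} into an identity between probability distributions. For $c\in\mathcal J$, consider the periodic sequence whose cycle consists of $T$ copies of $c_1$, then $c$, then $T$ copies of $c_T$. Every window of length $T$ belongs to $\mathcal J$. A uniformly chosen window is stationary, and equals $c$ with probability at least $1/(3T)$. Mixing these distributions gives a stationary, finitely supported probability $\pi$ on $\mathcal J$ such that
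$$\pi(c)>|\nu_0(c)|+|\nu_1(c)|$$
for every $c$ that appears in $\nu_0$, $\nu_1$ or the sum in \eqref{signed}. For $c$ in the support of $\pi$, with $\mu_c=0$ if it does not appear in that sum, define the functions
$$f_c^0=\pi(c)f+\nu_0(c)\,\pi*f,\qquad f_c^1=\pi(c)f+\nu_1(c)\,\pi*f+\mu_c*\pi*f.$$
They are stationary, because convolution preserves stationarity. As $\varsigma\rightarrow\infty$, $f_c^j/f\rightarrow\pi(c)+\nu_j(c)>0$ uniformly on $\R^T$. For large $\varsigma$, then, $f_c^j(\epsilon)$ is a joint probability density of $(c,\epsilon)$. Under it, $c$ has at most $k$ jumps, and $\epsilon$ is stationary given $c$, with all moments finite.

The density of $c+\epsilon$ is $R_0(L)*\pi*f$ for $j=0$. By \eqref{signed}, it is $R_0(L)*[d]*\pi*f$ for $j=1$. The second is the first shifted by $d$, so the two paths generate the same conditional distribution of $y_i$.

Finally, the finitely supported measures can be constructed with $d_1,\ldots,d_T$ treated as formal symbols. Their weights are then constants and their support points are linear in $d$. Hence $\varsigma=C(1+\|d\|)$ works for all $d$, and the construction is measurable in $X_i$.
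\end{proof}

\end{document}
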